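# Near-optimal Envy-free Policy Teaching with History-dependent Bonuses

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher pays non-negative bonuses to make $n$ agents, who differ in rewards and discount factors, follow a target policy in a Markov decision process (MDP). We study the cheapest envy-free (EF) way to do so among all history-dependent schemes. Cost is the expected discounted payment, actions are observed, and incentives must hold along the target policy's trajectories. For bounded rewards and discount factors in $[1/\lambda,1-1/\lambda]$, we prove the following.

1. One explicit EF scheme is optimal up to an additive constant per agent, simultaneously for every discount factor of the teacher. The constant depends only on $\lambda$ and the number of states.
2. A linear program approximates the optimum within an absolute constant factor, for tasks of fixed length and for endless tasks in which the teacher is strictly more patient than all agents.
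3. If all agents must receive the same program and the teacher is at least as patient as they are, one bit of memory is exactly optimal.
4. For such a teacher and distinct discount factors, the extra cost of EF stays bounded as the teacher's horizon grows. For evenly spaced discount factors with cyclically assigned rewards, its long-horizon value in an endless task is $(c+o(1))\ln n$ per agent, and we determine $c$.

## 1 Introduction

Gan, Majumdar, Radanovic, and Singla [1] asked whether a diverse group of agents can be taught a policy fairly, and at what cost. They considered stationary reward adjustments and measured their Euclidean norm. In that model, bonuses alone may fail when discount factors differ, and the price of EF grows linearly with the number of agents. They proposed the teacher's cumulative payment as a cost measure for future study.

A teacher who pays real bonuses can also vary them over time, defer them, or withdraw them. This freedom changes the answer. Suppose there is one state, one agent needs a bonus of 1 per step, and the others need nothing. A stationary EF scheme must pay everybody 1 forever. If the discount factors are distinct, however, the teacher can stop paying the others after finitely many steps and remain exactly envy-free.

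The difficulty is to find the *best* scheme. An agent may take another agent's program, follow it for a while, and leave at a moment that depends on the whole trajectory. Each program is therefore constrained by $n$ optimal stopping problems, and the usual dynamic program has an $n$-dimensional state. As observed in [1], EF schemes are also the truthful mechanisms of this setting. So this is equally a dynamic screening problem with arbitrarily many persistent private types.

### 1.1 Approach and Results

All our schemes are exactly EF, and all guarantees are relative to arbitrary history-dependent schemes.

- *Common programs.* A single bonus program that teaches all agents always exists. If the teacher is at least as patient as the agents, the cheapest one is a stationary table that is forfeited at the first deviation. It is computable in polynomial time (Theorem 3.3).
- *Additive optimality.* We give each agent a small advance whose timing suits its own discount factor. An agent who takes another program loses a little on the advance, and that loss compounds. Each program retains the other agents only until their compounded losses outweigh their temptation to leave. The scheme is within $K(|S|,\lambda)$ per agent of the optimum, for every population and every horizon of the teacher (Theorem 4.1).
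- *Constant-factor optimality.* An additive guarantee says little about short horizons. We therefore also approximate the optimum within an absolute constant factor, for fixed-length tasks and for endless tasks with a strictly more patient teacher (Theorem 4.5).
- *Price of fairness (PoF).* For a teacher at least as patient as the agents, only agents with *equal* discount factors cause a recurring cost. The rest is a one-time fee, which is $O(\log n)$ per agent in expectation for independent discount factors of bounded density (Theorem 5.1). Evenly spaced populations attain the logarithmic order (Theorem 5.2).

Differences in patience are the obstacle to bonus-only teaching in [1]. Once bonuses can vary over time, they are what makes fairness cheap.

### 1.2 Related Work

**Policy Teaching and Fair Contracts** Zhang, Parkes, and Chen [2] study teaching one agent. Dufton and Larson [3] study incentives shared by several agents. Our fairness notions come from [1], the closest work. Fairness in one-shot contracts is studied in [4, 5].

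**Dynamic Contracts** Bollini et al. [6] use threats of non-payment to approximate optimal history-dependent contracts for one known agent with hidden actions. Gan et al. [7] compute near-optimal commitments when private information is revealed after every step. Both methods track a constant number of promised values. Persistent types require a value for each type [8], and the general linear program of Zhang and Conitzer [9] is exponential in the horizon. He, Tan, and Zou [10] optimize one exit contract for many agents whose rewards are ordered. We know of no earlier guarantee for our problem whose per-agent error or approximation ratio is independent of $n$.

**Borrowed Ideas** Our advance is a timing analogue of the side bets of Crémer and McLean [11]. Gains from unequal patience appear in [12]. Using delay to weaken an impatient agent's incentive to misreport is standard [13, 14]. The proofs also use convexity of indirect utility [15], the covering argument behind the Hardy–Littlewood maximal inequality, and the idea of online contention resolution [16].

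## 2 Preliminaries

The agents act separately in copies of a finite MDP with states $S$, at least two actions, transition function $P$, and initial distribution $\mathbf z$. The entries of $P(s,a,\cdot)$ may sum to less than one. The missing mass ends the episode, after which nothing is earned or paid. Agent $i$ has rewards $|R_i(s,a)|\le1$ and discount factor $\gamma_i$, where for an integer $\lambda\ge2$,
$$1/\lambda\le\gamma_1\le\dots\le\gamma_n\le\alpha:=1-1/\lambda .$$
Put $\beta_0=1-1/(2\lambda)$ and $B=3\lambda$, and fix a margin $\epsilon\in[0,1]$. The target policy $\pi^\star$ is deterministic and stationary, with transition matrix $P_\star$. Expectations refer to its trajectory $s_0,s_1,\dots$, and $\mathbb E_t$ conditions on $s_0,\dots,s_t$. Computational statements assume rational input.

A *program* assigns a non-negative bonus to every finite history ending in an action. A *scheme* gives a program $b^j$ to each agent $j$. Let $\rho_i^\pi(b)$ be agent $i$'s expected discounted sum of rewards and bonuses under a possibly history-dependent policy $\pi$. We require $\rho_i^{\pi^\star}(b^i)<\infty$.

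**Definition 2.1.** A scheme is *feasible* if, at every history reached with positive probability under $\pi^\star$, each agent prefers continuing with $\pi^\star$ by at least $\epsilon$ to every plan that starts with another action. It is *EF* if $\rho_i^{\pi^\star}(b^i)\ge\sup_\pi\rho_i^\pi(b^j)$ for all $i,j$. It is *strongly EF (SEF)* if all its programs coincide.

Write $b_t$ for the bonus at time $t$ under $\pi^\star$, and set
$$F[b](x)=\mathbb E\sum_t x^tb_t,\qquad W_{i,t}[b]=\mathbb E_t\sum_{k\ge0}\gamma_i^kb_{t+k},\qquad F_j=F[b^j].$$
A teacher with discount factor $\beta\in(0,1)$ pays $\sum_jF_j(\beta)$. Let $\mathrm{OPT}_0$ be the infimum of this cost over feasible schemes. Let $\mathrm{OPT}_{\rm EF}$ and $\mathrm{OPT}_{\rm SEF}$ be the infima with the respective fairness requirement added.

Setting all bonuses to zero from the first deviation onward preserves cost, feasibility, and fairness. Except in Section 5.1, all programs have this *forfeiting* form. Define
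$$G_i(s)=\max_{a\ne\pi^\star(s)}Q_i^*(s,a)-V_i^{\pi^\star}(s),\qquad G_{ij}=G_i+\epsilon\,\mathbf 1\{i=j\}\le B,$$
where the optimal Q-function $Q_i^*$ and the value $V_i^{\pi^\star}$ are computed without bonuses. Also define
$$D_i[b]=\sup_\tau\mathbb E\big[\gamma_i^\tau\,(G_i(s_\tau)-W_{i,\tau}[b])^+\big]\le B,$$
where $\tau$ ranges over stopping times and never stopping contributes zero.

Deviating for the first time at $t$ and then playing optimally changes agent $i$'s continuation payoff by $G_i(s_t)-W_{i,t}$. Hence a scheme is feasible and EF exactly when, for all $i,j,t$,
$$W_{j,t}[b^j]\ge G_{jj}(s_t)\ \text{ a.s.},\qquad D_i[b^j]\le\Delta_{ij}:=F_i(\gamma_i)-F_j(\gamma_i).\tag{1}$$

## 3 Existence of Fair Solutions

We first solve a covering problem. Each agent $i$ in a set $I$ has *demands* $h_{i,t}(s)\le B$ that are non-increasing in $t$. A program *covers* them if $W_{i,t}\ge h_{i,t}(s_t)$ almost surely. To encode non-negativity, we add to $I$ a dummy agent with $\gamma_0=0$ and $h_0=0$, using $0^0=1$.

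**Lemma 3.1.** *There is a unique bounded table $b^*_t(s)$, called the tight program, whose values $w_{i,t}=\sum_k\gamma_i^kP_\star^kb^*_{t+k}$ satisfy*
$$\min_{i\in I}\,\big(w_{i,t}(s)-h_{i,t}(s)\big)=0\quad\text{for all }t,s.\tag{2}$$
*It takes values in $[0,B]$. The function $U_t=\sum_k\alpha^kP_\star^kb^*_{t+k}$ lies in $[0,\lambda B]$, is non-increasing in $t$, and satisfies $w_{i,t}-w_{i,t+k}\le U_t-U_{t+k}$.*

*Proof.* Bounded tables correspond bijectively to bounded $U$ through $b^*_t=U_t-\alpha P_\star U_{t+1}$. Substitution gives $w_i=U-L_iU$, where
$$(L_iU)_t=(\alpha-\gamma_i)\sum_{k\ge1}\gamma_i^{k-1}P_\star^kU_{t+k}.$$
Thus (2) is equivalent to
$$U=\max_{i\in I}\,(h_i+L_iU).\tag{3}$$
Each $L_i$ is monotone and has norm at most $(\alpha-\gamma_i)/(1-\gamma_i)\le\alpha$. So (3) has a unique bounded solution.

The iterates starting from zero lie in $[0,\lambda B]$ and are non-increasing in $t$, and so is their limit. Then $L_iU$ is also non-increasing in $t$, which gives the last inequality. Finally, $b^*=w_0\ge0$, and $b^*_t(s)\le w_{i,t}(s)=h_{i,t}(s)\le B$ for a minimizer $i$ in (2). □

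Since $w_i\ge b^*$, non-positive demands of real agents can be dropped from (2) and (3). Stationary demands give a stationary table.

**Lemma 3.2.** *Let $\beta\ge\gamma_n$, and let $\iota_t=\iota(t,s_t)\in I$ be any selection rule. There are weights $y_t\in[1-\gamma_n/\beta,1]$, determined by the trajectory up to time $t$, such that*
$$\sum_{r\le t}y_r(\gamma_{\iota_r}/\beta)^{t-r}=1\quad\text{for all }t.\tag{4}$$
*Every program $b$ satisfies $F[b](\beta)=\mathbb E\sum_t\beta^ty_tW_{\iota_t,t}[b]$. In particular, the tight program is a cheapest covering program.*

*Proof.* Let (4) define $y_t$, so that $y_0=1$. Subtracting consecutive instances of (4) shows that $y_t$ is a convex combination of the numbers $1-\gamma_{\iota_r}/\beta$ for $r<t$. The cost identity follows by expanding $W$, exchanging sums, and applying (4).

Now choose $\iota$ to be a minimizer in (2). Every covering $b$ then satisfies $W_{\iota_t,t}[b]\ge W_{\iota_t,t}[b^*]$, so it costs at least as much as $b^*$. □

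**Theorem 3.3.** *A feasible SEF scheme always exists. One stationary table, forfeited at the first deviation, attains $\mathrm{OPT}_{\rm SEF}$ for every $\beta\ge\gamma_n$ and every initial distribution. It is computable in polynomial time.*

*Proof.* Apply the two lemmas to $h_i=G_i+\epsilon$. By monotonicity and contraction, the solution of (3) is the least vector satisfying
$$U\ge h_i+(\alpha-\gamma_i)P_\star(\mathrm{Id}-\gamma_iP_\star)^{-1}U\quad\text{for all }i\in I.$$
Minimizing $\sum_sU(s)$ under these constraints is a linear program. □

## 4 Computing a Near-optimal EF Scheme

### 4.1 Optimality up to an Additive Constant

**Theorem 4.1.** *In time polynomial in the input size and $\lambda$, one can compute a feasible EF scheme whose cost is at most $\mathrm{OPT}_{\rm EF}+nK$ for every $\beta\in(0,1)$, where*
$$K=O\big(\lambda^4+|S|\lambda^3\log(|S|\lambda)\big).$$

Suppose first that the episode surely ends by some time under $\pi^\star$. Then it lasts at most $|S|$ steps, and Theorem 3.3 gives a scheme costing at most $|S|B$ per agent.

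We may therefore assume that every time is reached with positive probability. To *pay a polynomial* $\sum_ta_tx^t$ with $a_t\ge0$ means to pay, at time $t$, the amount $a_t$ divided by that probability. This adds the polynomial to $F[b]$. Program $j$ has three parts.

**The Advance** Let $\omega_k=1/(2(n-k))$ for $k<n$, and let $q_j=\sum_{k<j}\omega_k$. Pay
$$\Phi_j(x)=\prod_{k:\gamma_k<\gamma_j}\big(1+\omega_k(x-\gamma_k)\big)+1+\frac1n\sum_{k:\gamma_k\le\gamma_j}(x-\gamma_k).$$
Its coefficients are non-negative. Let $d_{ij}=\Phi_i(\gamma_i)-\Phi_j(\gamma_i)$ be agent $i$'s loss from taking $j$'s advance. It is zero when $\gamma_i=\gamma_j$.

**Lemma 4.2.** *We have $\sum_je^{q_j}\le2n$ and $\sum_j\Phi_j(1)\le4n$. Moreover,*
$$d_{ij}\ge\sum_{k=j}^{i-1}\omega_k(\gamma_i-\gamma_k)\ \ (i>j),\qquad d_{ij}\ge\frac1n\sum_{k=i+1}^{j}(\gamma_k-\gamma_i)\ \ (i<j).\tag{5}$$
*In particular, $d_{ij}\ge|\gamma_i-\gamma_j|/(2n)$.*

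*Proof.* The inequality $1/m\le\ln\frac{m+1/2}{m-1/2}$ gives $e^{q_j}\le\sqrt{n/(n-j+1/2)}$. These bounds sum to at most $2n$. Also $\Phi_j(1)\le e^{q_j}+2$.

At $x=\gamma_i$, factor $k$ is at least 1 if $\gamma_k\le\gamma_i$ and lies in $(0,1)$ otherwise. Summand $k$ has the sign of $\gamma_i-\gamma_k$. So the product and the sum are both maximized by $j=i$. The first bound in (5) follows from the product, using $\prod(1+u_k)\ge1+\sum u_k$ for $u_k\ge0$. The second follows from the sum. □

**The Fading Cover** Pay the tight program $b^{*j}$ for the demands
$$h_{i,t}(s)=G_{ij}(s)-d_{ij}\gamma_i^{-t},\qquad i\in[n].\tag{6}$$
Write $f_j=F[b^{*j}]$.

**The Correction** On $[0,\alpha]$ we have $f_j\le B\lambda$, $0\le f_j'\le B\lambda^2$, and $f_j''\le2B\lambda^3$. Hence
$$\bar f_j(x)=f_j(\gamma_j)+f_j'(\gamma_j)(x-\gamma_j)+B\lambda^3(x-\gamma_j)^2$$
dominates $f_j$ on $[0,\alpha]$, with equality at $\gamma_j$. Pay $2B\lambda^3(1+x+x^2)-\bar f_j(x)$. Its coefficients are non-negative and sum to at most $6B\lambda^3$.

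Optimality rests on two lemmas, proved in Appendix A. The first says that no scheme separates the agents much better than our advance unless it makes large early payments. The second says that better separation saves only a logarithmic amount, whereas large early payments are wasted.

**Lemma 4.3.** *Let $(b^j)$ be EF, with $\bar c=\frac1n\sum_jF_j(\beta_0)<\infty$. There are numbers $M_j\ge1$ such that $D_i[b^j]\le M_jd_{ij}$ for all $i,j$, and*
$$\frac1n\sum_j\ln M_j=O\big(\ln\lambda+\ln(1+\bar c)\big).$$

**Lemma 4.4.** *Let $\beta\ge\beta_0$ and $M\ge1$. Suppose that $b$ is feasible for agent $j$ and $D_i[b]\le Md_{ij}$ for all $i$. Then*
$$F[b](\beta)\ge f_j(\beta)+F[b](\beta_0)-2\lambda B-|S|\lambda^2B\,\big(2+\ln(2\lambda M)\big).$$

*Proof of Theorem 4.1.* **Feasibility and fairness.** Covering (6) makes program $j$ feasible for agent $j$ and gives $D_i[b^j]\le d_{ij}$. The three parts together give $\Delta_{ij}=d_{ij}+(\bar f_j-f_j)(\gamma_i)\ge d_{ij}$. So (1) holds.

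**Cost.** The advances and corrections cost $O(n\lambda^4)$. If $\beta\le\beta_0$, then $f_j(\beta)\le2\lambda B$ and we are done. Otherwise, take any feasible EF scheme of finite cost $V$. The two lemmas give, for some $K_1=O(|S|\lambda^3)$ with $K_1\ge1$,
$$\sum_jf_j(\beta)\le V+n\big(K_1\ln\lambda+K_1\ln(1+\bar c)-\bar c\big)\le V+nK_1\ln(\lambda K_1).$$

**Computation.** Let $\sigma_j$ be the distance from $\gamma_j$ to the nearest different discount factor, or 1 if there is none. From time
$$t_j=\lceil\lambda\ln(2nB/\sigma_j)\rceil\tag{7}$$
onward, all demands with $\gamma_i\ne\gamma_j$ are non-positive. There $b^{*j}$ is the stationary tight program for the remaining demands, computed as in Theorem 3.3. Earlier entries follow from $b^{*j}_t=\max_i(h_{i,t}-\gamma_iP_\star w_{i,t+1})$, with the dummy included. Each step multiplies a common denominator by a fixed integer, so bit lengths stay polynomial. The numbers $f_j(\gamma_j)$ and $f_j'(\gamma_j)$ then follow by linear algebra. □

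### 4.2 Optimality up to a Constant Factor

**Theorem 4.5.** *There is an absolute constant $C_0$ such that a feasible EF scheme of cost at most $C_0\cdot\mathrm{OPT}_{\rm EF}$ can be computed in each of the following cases.*

*(a) Under $\pi^\star$, all episodes have the same finite length. The running time is polynomial in the input size.*

*(b) Under $\pi^\star$, the episode never ends, and $\beta>\gamma_n$. The running time is polynomial in the input size, $1/(1-\beta)$, and $1/(\beta-\gamma_n)$.*

Both cases reduce to the *$T$-step problem*, in which payments and deviations occur only at times $0,\dots,T$. We use *grants*: complying in state $s$ at time $r$ earns an amount $g_j(r,s,t)\ge0$ that is payable at time $t\ge r$. Thus $b_t^j=\sum_{r\le t}g_j(r,s_r,t)$. Further variables $e_{ij}(r,s)\ge0$, with $e_{jj}=0$, record temptation that program $j$ leaves uncovered. We minimize $\sum_jF_j(\beta)$ subject to
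$$\mathbb E\Big[\sum_{u\ge r}\Big(e_{ij}(u,s_u)+\sum_{t\ge u}\gamma_i^tg_j(u,s_u,t)\Big)\,\Big|\,s_r=s\Big]\ge\gamma_i^rG_{ij}(s)^+,\tag{8a}$$
$$\mathbb E\sum_re_{ij}(r,s_r)\le F_i(\gamma_i)-F_j(\gamma_i),\tag{8b}$$
for all $i,j$ and all reachable $(r,s)$.

*Proof sketch.* The dual of (8) is a packing problem whose constraints hold in conditional expectation. A lower bound for *all* schemes needs them to hold on every trajectory. We round the dual solution to achieve this. Each capacity function is a sum of exponentials with only one negative term, and this lets every dual variable check only constantly many constraints. The full proof is in Appendix B. □

## 5 Price of Fairness

Let $N_j=\{i:\gamma_i=\gamma_j\}$ and $\kappa=\max_j|N_j|$. Let $\mathrm{OPT}_{\rm cl}$ be the cost of giving each agent $j$ the stationary tight program for the demands $G_{ij}$, $i\in N_j$.

**Theorem 5.1.** *For every $\beta\ge\gamma_n$,*
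$$\mathrm{OPT}_{\rm cl}\le\mathrm{OPT}_{\rm EF}\le\mathrm{OPT}_{\rm cl}+\sum_jO\big(\lambda^4+\lambda^2\ln(n/\sigma_j)\big).$$
*Moreover, $\mathrm{OPT}_{\rm cl}\le\kappa\,\mathrm{OPT}_0$ and $\mathrm{OPT}_{\rm SEF}\le n\,\mathrm{OPT}_0$, and both factors are attained.*

*If the discount factors are drawn independently with densities at most $\phi$, then, however the rewards are chosen,*
$$\mathbb E\sup_{\beta\ge\gamma_n}\frac{\mathrm{OPT}_{\rm EF}-\mathrm{OPT}_0}{n}=O\big(\lambda^4+\lambda^2\ln(n\phi)\big).$$

*Proof.* For $i\in N_j$ we have $\Delta_{ij}+\Delta_{ji}=0$, so (1) forces $D_i[b^j]=0$. Hence $b^j$ covers the demands of its class, and Lemma 3.2 gives the lower bound. The upper bound holds because $b^{*j}$ pays at most $B$ per step and equals the class program from time (7) onward.

For any set of agents, the sum of their individually optimal programs is feasible for each of them. This gives the factors $\kappa$ and $n$.

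For tightness, take $\epsilon=0$ and one state with two looping actions. All rewards are zero, except that one agent in a largest class earns 1 for the non-target action. Then $\mathrm{OPT}_0$, $\mathrm{OPT}_{\rm cl}$, and $\mathrm{OPT}_{\rm SEF}$ equal $1$, $\kappa$, and $n$, each divided by $1-\beta$.

In the random case, $\kappa=1$ almost surely. Labeling the agents before sorting, we have $\Pr(\sigma_j\le x)\le2n\phi x$. Thus $\mathbb E\ln(1/\sigma_j)\le1+\ln(2n\phi)$. □

Because the error in Theorem 4.1 does not depend on $n$, it also yields exact asymptotics. Fix an MDP in which $\pi^\star$ never terminates, the margin $\epsilon=0$, reward functions $R^0,\dots,R^{m-1}$, and numbers $\gamma^-<\gamma^+$ in $[1/\lambda,\alpha]$. Give agent $i$ the reward $R^{i\bmod m}$ and the discount factor $\gamma^-+(\gamma^+-\gamma^-)i/n$.

Let $p(\gamma)$ be the long-run average payment of the program of Theorem 3.3 for the $m$ types $(R^k,\gamma)$. Let $p_k(\gamma)$ be the same quantity for type $k$ alone.

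**Theorem 5.2.** *For this population, the lower and upper limits of $(\mathrm{OPT}_{\rm EF}-\mathrm{OPT}_0)/n$ as $\beta\to1$ are both $(c+o(1))\ln n$ as $n\to\infty$, where*
$$c=\frac{2}{\gamma^+-\gamma^-}\int_{\gamma^-}^{\gamma^+}\frac{p(\gamma)-\frac1m\sum_kp_k(\gamma)}{\ln(1/\gamma)}\,d\gamma .$$

The proof is in Appendix C. With the two reward functions of the one-state example, the numerator is $1/2$, so $c>0$.

### 5.1 Teaching without Forfeiture

Forfeiture abandons an agent after one mistake. The one-time nature of the fee does not depend on it.

**Proposition 5.3.** *Suppose that no action ends the episode and that the discount factors are distinct, with minimum gap $\sigma$. Let $\delta_j$ be stationary bonuses in $[0,H]$ that make $\pi^\star$ optimal for agent $j$ with margin $\epsilon$ at every state. There is an EF scheme that depends only on time, state, and action, keeps this margin after every history, and costs $O(\lambda^2(H+1)\ln(n\lambda(H+1)/\sigma))$ more per agent on average.*

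*Proof.* Let $t^*=\lceil\lambda\ln(2n\lambda(H+1)/\sigma)\rceil$. Pay $\Phi_j$ regardless of actions. Before time $t^*$, also pay $\lambda(H+2)+3$ for each target action. From $t^*$ onward, pay $\delta_j$ in place of this bonus.

Under any of these programs, any agent's optimal values at time $t^*$ differ across states by at most $\lambda(H+2)$. By backward induction, this bound persists at earlier times, and the target action is better than every other action by at least 1. So all agents comply until $t^*$ under all programs.

Apart from the advance, agent $i$ therefore gains at most $\alpha^{t^*}\lambda H\le\sigma/(2n)\le d_{ij}$ from taking program $j\ne i$. □

## 6 Conclusion

Over all history-dependent bonus schemes, the cheapest common program for a patient teacher can be found exactly. The cheapest EF scheme can be approximated with guarantees that do not deteriorate with the number of agents. In the long run, fairness forces only equally patient agents to cover one another's incentives.

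**Limitations** We assume commitment, observed actions, and a known list of types. Envy is evaluated at the start, as in [1]. Outside Proposition 5.3, incentives are required only before the first deviation, which is weaker than the requirement in [1]. The constants $K$ and $C_0$ are large and have not been optimized. We do not determine the complexity of computing $\mathrm{OPT}_{\rm EF}$ exactly, or the payment PoF within stationary schemes.

## A Additive Optimality

### A.1 Proof of Lemma 4.3

The case $n=1$ is trivial, so let $n\ge2$. Put $c_j=F_j(\beta_0)$ and $\theta_j=\ln\gamma_j$. The function $\varphi_j(\theta)=\ln(1+F_j(e^\theta))$ is non-negative, non-decreasing, and convex for $\theta\le\ln\beta_0$. Let $v_j=\varphi_j(\theta_j)$ and $p_j=\varphi_j'(\theta_j)$. EF and convexity give
$$v_i\ge\varphi_j(\theta_i)\ge v_j+p_j(\theta_i-\theta_j).$$
Consequently $p_i\ge p_j$ whenever $\gamma_i>\gamma_j$. Reorder agents with equal discount factors so that $p_1\le\dots\le p_n$. This leaves every agent's advance unchanged. We also have
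$$p_k(\theta_{k+1}-\theta_k)\le v_{k+1}-v_k\le p_{k+1}(\theta_{k+1}-\theta_k).$$

**Comparison with the advance.** Let $m_j=\max_{k\ne j}|p_k-p_j|/|q_k-q_j|$ and $E_{ij}=v_i-\varphi_j(\theta_i)$. Note that $\theta_{k+1}-\theta_k\le\lambda(\gamma_{k+1}-\gamma_k)$. For $i>j$, exchanging sums and using (5) gives
$$E_{ij}\le\sum_{k=j}^{i-1}(p_{k+1}-p_j)(\theta_{k+1}-\theta_k)\le\lambda m_j\sum_{l=j}^{i-1}\omega_l(\gamma_i-\gamma_l)\le\lambda m_jd_{ij}.$$
For $i<j$, in the same way,
$$E_{ij}\le\sum_{k=i}^{j-1}(p_j-p_k)(\theta_{k+1}-\theta_k)\le\lambda m_j\sum_{l=i}^{j-1}\omega_l(\gamma_{l+1}-\gamma_i)\le\frac{\lambda m_jn}{n-j+1}\,d_{ij}.$$
Write $D=D_i[b^j]$. Since $D\le\min(B,\Delta_{ij})$,
$$E_{ij}\ge\ln\Big(1+\frac D{1+c_j}\Big)\ge\frac D{1+c_j+B}.$$
So we may take
$$M_j=\lambda(1+c_j+B)(1+m_j)\frac n{n-j+1}.$$
The average of $\ln\frac n{n-j+1}$ is at most 1. The average of $\ln(1+c_j+B)$ is at most $\ln(1+\bar c+B)$. It remains to control $m_j$.

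**Growth of the slopes.** Convexity and $\ln\beta_0-\theta_k\ge1/(2\lambda)$ give $p_k\le2\lambda\ln(1+c_k)$. Some $l\ge k$ has $c_l\le n\bar c/(n-k+1)$, and $p_k\le p_l$. Also $q_k\ge\frac12\ln\frac n{n-k+1}$. Therefore
$$0\le p_k\le L(1+q_k),\qquad L:=4\lambda\big(1+\ln(1+\bar c)\big).$$

**A maximal inequality.** Fix $x\ge1$. By Lemma 4.2, at most $2ne^{-x}$ indices have $q_j>x$. Consider an index $j$ with $q_j\le x$ and $m_j>3Le^{2x}$. Every $k$ with $q_k\ge2x$ gives a ratio of at most $3L$ in the definition of $m_j$. So the maximum is attained at some $k$ with $q_k<2x$. Associate with $j$ the interval of indices between $j$ and $k$.

Choose a minimal subfamily of these intervals with the same union. It covers each index at most twice. On these intervals $p$ lies in $[0,3Lx]$, so their $p$-increments sum to at most $6Lx$. Their $q$-increments therefore sum to at most $2xe^{-2x}$.

Since $\omega_l\ge1/(2n)$, the number of indices in each interval is at most $4n$ times its $q$-increment. The union thus has at most $8nxe^{-2x}\le3ne^{-x}$ indices.

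In total, at most $5ne^{-x}$ indices have $m_j>3Le^{2x}$. Integrating over $x$ gives $\frac1n\sum_j\ln(1+m_j)\le\ln L+O(1)$. □

### A.2 Proof of Lemma 4.4

Assume $F[b](\beta)<\infty$. Let $w$ and $U$ belong to $b^{*j}$, and let $z_t(s)=\Pr(s_t=s)$. When $z_t(s)>0$, let $k=k(t,s)$ be the least non-negative integer with $2\lambda M\alpha^k\le z_t(s)$. Let $\iota(t,s)$ be a minimizer in (2) at the *later* point $(t+k,s)$.

Take the weights of Lemma 3.2 for this rule, and put $\bar y_t(s)=\mathbb E[y_t;\,s_t=s]$. Since $\beta\ge\beta_0$,
$$z_t(s)/(2\lambda)\le\bar y_t(s)\le z_t(s).$$

**Lower bound for $b$.** The hypotheses give $\mathbb E(G_{ij}(s_t)-W_{i,t}[b])^+\le Md_{ij}\gamma_i^{-t}$. Also $M\gamma_i^k\le\bar y_t(s)$. Hence, for $i=\iota(t,s)\ne0$,
$$\mathbb E\big[y_tW_{i,t}[b];\,s_t=s\big]\ge\bar y_t(s)\big(G_{ij}(s)-d_{ij}\gamma_i^{-t-k}\big)=\bar y_t(s)\,w_{i,t+k}(s).$$
For $i=0$ the last expression is zero, so it is again a lower bound. Summing over $s$,
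$$\mathbb E\big[y_tW_{\iota_t,t}[b]\big]\ge x_t:=\sum_s\bar y_t(s)\,w_{\iota(t,s),\,t+k(t,s)}(s)\in[0,B].$$
The sequence $1-(\beta_0/\beta)^t$ is non-negative and non-decreasing. Expanding $W$ and using (4) therefore gives
$$F[b](\beta)-F[b](\beta_0)\ge\sum_t(\beta^t-\beta_0^t)\,\mathbb E\big[y_tW_{\iota_t,t}[b]\big]\ge\sum_t\beta^tx_t-2\lambda B.\tag{9}$$

**Upper bound for $b^{*j}$.** Apply the cost identity to $b^{*j}$ with the same weights. By Lemma 3.1,
$$f_j(\beta)-\sum_t\beta^tx_t\le\sum_{t,s}z_t(s)\,(U_t-U_{t+k(t,s)})(s)=\sum_{r,s}(U_r-U_{r+1})(s)\sum_{t:\,t\le r<t+k(t,s)}z_t(s).$$
In the inner sum, minimality of $k$ gives $z_t(s)\le\min(1,2\lambda M\alpha^{r-t})$. That sum is therefore at most $\lambda(2+\ln(2\lambda M))$. The differences of $U$ are non-negative and sum to at most $|S|\lambda B$. Combining this with (9) proves the lemma. □

## B Constant-factor Optimality

A *job* is a pair $(r,x)$ with start $r\in\{0,\dots,T\}$ and rate $x>0$. For a finite family of jobs with sizes $Y\ge0$, let $\Lambda_r(t)=\sum Yx^t$, summed over the jobs that start at or before $r$.

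**Lemma B.1.** *There are absolute constants $k,K'$ with the following property. Let $C(t)=\sum_la_lx_l^t-a\gamma^t$ be non-negative on $\{0,\dots,T\}$, where the sum is finite, $a_l,a\ge0$, and $x_l,\gamma>0$. Each job $(r,x)$ can be assigned at most $k$ checkpoints in $\{r,\dots,T\}$ so that the following holds for every family. If $\Lambda_r(t)\le C(t)$ for each of its jobs $(r,x)$ and each checkpoint $t$ of that job, then $\Lambda_t(t)\le K'C(t)$ for all $t$.*

*Proof.* **Step 1: the shape of $C$.** We split $\{0,\dots,T\}$ into constantly many intervals. Each is a singleton, or has $C\equiv0$, or has $C$ within a constant factor of a positive log-concave or log-convex sequence.

The sequence $C(t)/\gamma^t$ is convex. Let $\tau$ minimize it. We treat the times to the right of $\tau$; the left side is symmetric, with all rates inverted. Define
$$\psi_\rho(m)=\sum_{h=0}^{m-2}(m-1-h)\rho^h,\qquad\text{so that}\qquad\rho^m=1+m(\rho-1)+(\rho-1)^2\psi_\rho(m).$$
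Then
$$c(m):=C(\tau+m)/\gamma^{\tau+m}=c_0+c_1m+\sum_la'_l\psi_{\rho_l}(m),$$
with all coefficients non-negative. Extend $c$ to all integers $m\ge0$ by this formula. It is non-decreasing, and it is either identically zero or positive for $m\ge2$. In the latter case, let $X\ge2$ be the first integer with $c(2X)>48c(X)$, or $X=\infty$ if there is none. The points $0$, $1$, and $2X-1$ are singletons.

For $2\le m\le m'\le2X-2$, repeated halving gives
$$\ln c(m')\le\ln c(m)+\big(1+\log_2(m'/m)\big)\ln48.$$
A chord over $m$ with right endpoint $m'$ puts weight at most $m/m'$ on that endpoint. So on $[2,2X-2]$, the least concave majorant of $\ln c$ exceeds $\ln c$ by at most $2\ln48$.

For $m\ge m'\ge2$, the ratio $\psi_\rho(m)/\psi_\rho(m')$ is non-decreasing in $\rho$, because the ratio of the coefficients is non-decreasing in $h$. At $\rho=0$ it is at least $m/m'$. Call $\rho$ *fast* if $\rho^X\ge2$. Every other $\rho$ satisfies
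$$\frac{\psi_\rho(2X)}{\psi_\rho(X)}\le4\binom{2X}2\Big/\binom X2\le24.$$
Hence the fast terms contribute more than half of $c(2X)$. By monotonicity of the ratio, they do so at every $m\ge2X$. For fast $\rho$ and $m\ge2X$, Bernoulli's inequality gives
$$\rho^m\ge(\rho-1)^2\psi_\rho(m)\ge(\rho^{m/2}-1)^2\ge\rho^m/4.$$
So on $[2X,\infty)$, $c$ is within a constant factor of a positive sum of exponentials, which is log-convex.

**Step 2: checkpoints in one interval $J$.** Only jobs that start by time $\max J$ matter. Put $r'=\max(r,\min J)$. We repeatedly use the following observation: in any subfamily, the conditions of a latest-starting job bound the load of the entire subfamily.

If $J$ is a singleton or $C\equiv0$ on $J$, the checkpoint $\max J$ suffices. Otherwise, replace $C$ by the comparable sequence, losing a constant factor. Call $\ell(t)=x^t/C(t)$ the job's *profile* on $J$.

*Log-concave $C$.* All profiles are convex. Use the checkpoints $r'$ and $\max J$. The jobs that start by time $t$ have total load at most 1 at both checkpoints of the latest one, and hence also at $t$.

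*Log-convex $C$.* All profiles are log-concave. Fix a peak $u\in J$ of each profile, and rescale profile and size so that $\ell(u)=1$. Use as checkpoints $r'$ and the endpoints of the interval $\{t\in J:t\ge r',\ \ell(t)\ge1/2\}$, if it is non-empty.

Fix $t\in J$. Jobs with $u\le r'\le t$ have non-increasing profiles from $r'$ onward. The checkpoint $r'$ of the latest one bounds their load at $t$ by 1.

Call a job *rising* if $r'<u$. We claim that for each $v\in J$, the rising jobs with $r'\le v$ and $\ell(v)\ge1/2$ have total size at most 8. The latest such job has checkpoints $v^-\le v\le v^+$ at which its profile is at least $1/2$. The ratio of any two profiles is monotone, so each of these jobs satisfies
$$1/2\le\ell(v)\le2\big(\ell(v^-)+\ell(v^+)\big).$$
Multiplying by the sizes and summing proves the claim.

Group the rising jobs with $r'\le t$ by whether $u\le t$, and by the integer $h\ge0$ with $2^{-h-1}<\ell(t)\le2^{-h}$. In one group, let $v$ be the peak closest to $t$, belonging to the profile $\ell^*$. For any profile $\ell$ in the group, the ratio $\ell/\ell^*$ is at least 1 at the peak of $\ell$ and at least $1/2$ at $t$. The point $v$ lies between these two, so $\ell(v)\ge1/2$. Also $r'\le v$, since either $r'<u\le v$ or $r'\le t<v$.

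By the claim, the group contributes at most $8\cdot2^{-h}$ at time $t$. The total load is at most $1+32$. □

*Proof of Theorem 4.5.* **The linear program.** Sufficiently large identical grants satisfy (8), so it has an optimum, whose value we call $\mathrm{LP}$. In any solution, (8a) and the Markov property give
$$\gamma_i^r\big(G_{ij}(s_r)-W_{i,r}[b^j]\big)^+\le\mathbb E_r\sum_{u\ge r}e_{ij}(u,s_u).$$
Optional stopping and (8b) then give (1) for the $T$-step problem.

By LP duality, there are $y_{ij}(r,s)\ge0$ and $\mu_{ij}\ge0$ (for $i\ne j$) with $\mathrm{LP}=\mathbb E\sum_{i,j,r}y_{ij}(r,s_r)\gamma_i^rG_{ij}(s_r)^+$ that satisfy the following constraints. With
$$C_j(t)=\beta^t+\sum_{i\ne j}\mu_{ij}\gamma_i^t-\Big(\sum_{i\ne j}\mu_{ji}\Big)\gamma_j^t,$$
we have, for all reachable $(r,s)$ and all $t\ge r$,
$$\mathbb E\Big[\sum_{u\le r}\sum_iy_{ij}(u,s_u)\gamma_i^t\,\Big|\,s_r=s\Big]\le C_j(t),\qquad\mathbb E\Big[\sum_{u\le r}y_{ij}(u,s_u)\,\Big|\,s_r=s\Big]\le\mu_{ij}\ \ (i\ne j).\tag{10}$$
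In particular $C_j\ge0$, so Lemma B.1 applies to it.

**Rounding.** Fix $j$. On each trajectory, regard $(r,\gamma_i)$ as a job of size $y_{ij}(r,s_r)$. Accept it if both of the following tests pass:

- At each of its checkpoints $t$, the realized first sum in (10) is at most $2(k+1)C_j(t)$.
- If $i\ne j$, the realized second sum in (10) is at most $2(k+1)\mu_{ij}$.

By Markov's inequality and a union bound, the job is accepted with probability at least $1/2$ given $s_r$. Let $Y_{ij,r}$ be its size if it is accepted, and zero otherwise. This variable is determined at time $r$. With $K''=2(k+1)\max(1,K')$, Lemma B.1 and the second test give, on every trajectory,
$$\sum_{r\le t}\sum_iY_{ij,r}\gamma_i^t\le K''C_j(t),\qquad\sum_rY_{ij,r}\le K''\mu_{ij}\ \ (i\ne j).$$

Now take any solution $(b^j)$ of the $T$-step problem. Use $G^+\le W+(G-W)^+$, where the last term vanishes for $i=j$. For $i\ne j$, the weights $Y_{ij,\cdot}$ form a mixture of stopping times of total mass at most $K''\mu_{ij}$: for each level, stop when their cumulative sum first exceeds it. Therefore
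$$\frac{\mathrm{LP}}{2K''}\le\sum_{j,t}C_j(t)\,\mathbb Eb^j_t+\sum_{i\ne j}\mu_{ij}D_i[b^j]=\sum_jF_j(\beta)+\sum_{i\ne j}\mu_{ij}\big(D_i[b^j]-\Delta_{ij}\big)\le\sum_jF_j(\beta).$$
This proves case (a), in which $T<|S|$.

**Truncation in case (b).** Compute $\mathrm{OPT}_0$ by applying Theorem 3.3 to each agent alone. If it is zero, pay nothing. Otherwise, let $\sigma=\min_j\sigma_j$ and choose $T$ with
$$(\gamma_n/\beta)^T\le\frac\sigma{9n^2},\qquad\frac{nB\beta^T}{1-\beta}\le\mathrm{OPT}_0.$$
Since $\mathrm{OPT}_0$ has polynomial bit length, $T$ can be taken polynomial in the stated parameters. Appending the program of Theorem 3.3 after time $T$ turns a $T$-step solution into a feasible EF scheme, at an extra cost of at most $\mathrm{OPT}_0$.

Conversely, take a feasible EF scheme of cost $V$. Replace its payments after time $T$ by the single extra payment $\mathbb E_T\sum_{l\ge1}\gamma_n^lb^j_{T+l}$ at time $T$. The cost does not increase, and no $W_{i,r}$ with $r\le T$ decreases. Each $F_j(\gamma_i)$ increases by at most $\eta=(\gamma_n/\beta)^TV$.

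Add at most $\eta$ at time 0 so that each $F_j(\gamma_j)$ has increased by exactly $\eta$. Then $\Delta_{ij}$ is unchanged if $\gamma_i=\gamma_j$, and it has fallen by at most $\eta$ otherwise. By Lemma 4.2, paying $(2n\eta/\sigma)\Phi_j$ repairs this loss; we take $T\ge n$ so that these payments fit. The result solves the $T$-step problem at cost at most $V+9n^2\eta/\sigma\le2V$. □

## C Proof of Theorem 5.2

The proof of Theorem 4.1 shows that $\mathrm{OPT}_{\rm EF}=\sum_jf_j(\beta)+O(n)$, uniformly in $\beta$. Let $b^{\circ j}$ be agent $j$'s individually optimal table. By (7), it agrees with $b^{*j}$ after $O(\ln n)$ steps. So it suffices to estimate
$$\frac1n\sum_j\sum_t\mathbb E\,(b^{*j}_t-b^{\circ j})(s_t).\tag{11}$$
Fix a small $\eta>0$. Agents $j>(1-\eta)n$ contribute $O(\eta\ln n)$. For the other agents, put $\tau_j=2\ln n/\ln(1/\gamma_j)$. The estimates below are uniform over these agents.

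By (5), $d_{ij}=\Omega((i-j)^2/n^2)$. For $j\le i<j+m$, the definition of $\Phi$ and the bound $e^{q_j}\le\eta^{-1/2}$ give $d_{ij}=O_\eta(n^{-2})$.

Demand $i$ in (6) can be positive at time $t$ only if $d_{ij}<B\gamma_i^t$. For $t\ge\eta\tau_j$, this forces $\gamma_i=\gamma_j+o(1)$. For $t\ge(1+\eta)\tau_j$, it then forces $d_{ij}\le n^{-2-2\eta+o(1)}$, and hence $i=j$. So $b^{*j}_t=b^{\circ j}$ at those times.

Now consider $\eta\tau_j\le t\le t_1:=\lfloor(1-\eta)\tau_j\rfloor$. Agents $j,\dots,j+m-1$ represent all the reward functions, and they satisfy $d_{ij}\gamma_i^{-t}=o(1)$. Both $G_i$ and $L_i$ are uniformly continuous in $\gamma_i$. On this window, $U$ therefore satisfies equation (3) for the $m$ types $(R^k,\gamma_j)$ up to an error $e=o(1)$.

Let $\bar U$ be the exact stationary solution for those types. We claim that
$$\|U_t-\bar U\|_\infty\le\lambda e+\lambda B\alpha^{t_1+1-t}\qquad(t\ge\eta\tau_j).$$
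This is trivial for $t>t_1$. It follows for smaller $t$ by backward induction, using $(\alpha-\gamma)\sum_{k\ge1}\gamma^{k-1}\alpha^{-k}\le1$ and $1+\alpha\lambda=\lambda$. Thus, for $\eta\tau_j\le t\le(1-2\eta)\tau_j$, the table $b^{*j}_t$ is within $o(1)$ of the common program for those types.

The Cesàro averages of $\mathbf zP_\star^t$ converge. Hence the inner sum in (11) equals
$$\tau_j\big(p(\gamma_j)-p_{j\bmod m}(\gamma_j)\big)+O(\eta\ln n)+o(\ln n).$$
The functions $p$ and $p_k$ are continuous, because the fixed point of (3) depends continuously on $\gamma$. Averaging over $j$ gives a Riemann sum for $c\ln n$. Letting $\eta\to0$ completes the proof. □
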